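# What one missing segment costs the learner of strictly 2-local tier-based functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The tier of an Output Tier-based Strictly 2-Local (OTSL₂) function can be identified efficiently from those states of a Prefix Tree Transducer at which every input segment is attested. We ask what is lost when a single segment is missing from the data, and find that very little of the class survives. Up to a lossless respelling of outputs, the data can then come from any subsequential function whose canonical transducer has no silent cycle through distinct states. Tiers no longer combine freely, and deciding whether any tier fits the data is NP-complete. We then let the segment be rare rather than absent. For memoryless sources whose rarest symbol has probability $\gamma$, we learn the function in polynomial time from a number of random, unaligned examples linear in $1/\gamma$. This holds for every fixed window size and requires no knowledge of the tier. Assuming that local pseudorandom generators exist, no efficient learner achieves a smaller power of $1/\gamma$, although an inefficient learner needs no dependence on $\gamma$ at all.

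## 1 Introduction

Many long-distance phonological patterns become local once irrelevant segments are ignored, leaving only those on a *tier* (Heinz et al., 2011). Applying this idea to the Output Strictly Local (OSL) functions of Chandlee et al. (2015) gives the Output Tier-based Strictly Local (OTSL) functions (Burness and McMullin, 2019; Hao and Andersson, 2019; Hao and Bowers, 2019). One argument for these classes is that they should be easier to learn than the subsequential functions containing them (Oncina et al., 1993). For a window of size 2, Burness and McMullin (2019) showed that every function in the class has a unique largest tier, and Burness and McMullin (2021) showed how to find that tier in quadratic time.

The quadratic learner builds an onward Prefix Tree Transducer (PTT) and consults only its *supported* states. These are the prefixes that the sample continues with every input segment and with the end of the word. If even one segment is unattested, say because it occurs only in loanwords, then no state is supported. One would expect this to be a technicality. It seems that the learner could drop the segment from its inventory, learn the rest of the process, and remain ignorant only about words it never meets.

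We show that this expectation is wrong for every learner, and we measure the cost.

1. With one segment withheld, OSL₂ functions can imitate a respelled version of any subsequential function that is *irreversible* in a sense defined below. This includes every finite-to-one subsequential function. No choice of tier, window or respelling yields anything more (Theorem 1).
2. Given the entire function on the remaining segments, it is NP-complete to decide whether any tier fits it, or whether a specified tier does (Theorem 2).
3. If the source is memoryless and its rarest symbol has probability $\gamma>0$, efficient learning is possible from a sample linear in $1/\gamma$ (Theorem 3). Under a standard cryptographic assumption the exponent of $1/\gamma$ is optimal, and efficient learning is impossible when $\gamma=0$ (Theorem 4).

The closest earlier work we know is that of Hao and Bowers (2019). In their Section 6.2 they observe that a non-onward transducer can store information in the timing of its output, and our first result uses this idea. Their machines see their own aligned input-output actions, and the general simulation they sketch uses a window that grows with the number of simulated states. Ours see one output symbol. Their Proposition 21 writes every subsequential function as a homomorphic image of an OSL₂ function, by printing the state and then erasing it. That OSL₂ function reveals the state to a learner, whereas our respelling adds no information. We know of no previous study of OTSL functions under removal of a segment. The learning guarantees cited above assume a characteristic sample, and we instead work with random examples.

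Section 2 fixes notation and recalls the necessary background. Section 3 determines what an OTSL function can look like with a segment removed, and Section 4 treats tier identification in that setting. Section 5 gives the upper and lower bounds for rare segments. Section 6 discusses the scope of the results.

## 2 Preliminaries

### 2.1 Notation

All functions $f:\Sigma^*\to\Delta^*$ are total, and output alphabets have at least two letters. We write $\lambda$ for the empty string, $\ltimes\notin\Sigma$ for the end of a word, and $\texttt{lcp}$ for the longest common prefix. The string $u^{-1}w$ is $w$ without its prefix $u$.

**Definition 1.** Prefix function, tail, contribution
*For $w,v\in\Sigma^*$ and $x\in\Sigma$:*

$$f^p(w)=\texttt{lcp}(f(w\Sigma^*)),\qquad f_w(v)=f^p(w)^{-1}f(wv),$$

$$\texttt{cont}_f(x,w)=f^p(w)^{-1}f^p(wx),\qquad \texttt{cont}_f(\ltimes,w)=f^p(w)^{-1}f(w).$$

The function $f_w$ is the *tail* of $w$. If $w$ and $w'$ have the same tail, then they have the same contributions, and $wx$ and $w'x$ again have the same tail. A function is *subsequential* when it has finitely many tails. Its *canonical transducer* has the tails as states, writes $f^p(\lambda)$ initially, and writes the appropriate contribution at each later step. A transition is *silent* if it writes $\lambda$.

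### 2.2 Tier-based functions

For $T\subseteq\Delta$, let $\texttt{suff}^j_T(y)$ consist of the last $j$ letters of $y$ that belong to $T$, or of all such letters if there are fewer than $j$.

**Definition 2.** OTSL$_k$ functions (Burness and McMullin, 2019)
*A function $f$ is OTSL$_k$ on the tier $T$ if*

$$\texttt{suff}^{k-1}_T(f^p(w))=\texttt{suff}^{k-1}_T(f^p(w'))\implies f_w=f_{w'}.$$

*It is OSL$_k$ if this holds for $T=\Delta$.*

For $k=2$, Burness and McMullin (2019) prove that a union of tiers of $f$ is again a tier of $f$. The largest tier is called *canonical*.

**Remark 1.** *If $f$ is OTSL$_k$ and $f^p(w)=f^p(w')$, then $f(wv)=f(w'v)$ for all $v$.*

Supported states are useful because any attempt to lengthen $f^p(w)$ is refuted by a single continuation of $w$. We need this fact in the following form.[^1]

**Lemma 1.** One-step witnesses
*Let $f$ be OTSL$_k$, $w\in\Sigma^*$ and $d\in\Delta$. Either $\texttt{cont}_f(\ltimes,w)$ does not begin with $d$, or for some $x\in\Sigma$ the string $\texttt{cont}_f(x,w)$ is nonempty and does not begin with $d$.*

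*Proof.* By the definition of $f^p$, there is a $v$ such that $f(wv)$ does not begin with $f^p(w)d$. Take a shortest one. If $v=\lambda$, the first alternative holds. Otherwise write $v=xv'$. If $\texttt{cont}_f(x,w)$ were empty, Remark 1 would give $f(wv')=f(wv)$, contradicting minimality. Since $f(wv)$ begins with $f^p(w)\,\texttt{cont}_f(x,w)$, this nonempty contribution does not begin with $d$. □

[^1]: Lemma 3 of Burness and McMullin (2021), which says that an onward PTT has written exactly $f^p(q)$ at a supported state $q$, is stated without a hypothesis on $f$. It needs one. Take $\Sigma=\{a\}$, $f(\lambda)=f(a)=c$ and $f(a^j)=b$ for $j\ge2$. The sample $\{(\lambda,c),(a,c)\}$ supports $\lambda$ and writes $c$ there, but $f^p(\lambda)=\lambda$. Our Lemma 1 confirms their statement for OTSL functions.

## 3 Removing a segment

### 3.1 Completions and tier transducers

Suppose that a learner knows the target perfectly on the attested segments $\Sigma$. The hypotheses still open to it are the following.

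**Definition 3.** Completion, viable tier
*A completion of $f:\Sigma^*\to\Delta^*$ is a function $g:\Gamma^*\to\Delta^*$, with $\Gamma\supseteq\Sigma$, that agrees with $f$ on $\Sigma^*$. A tier $T$ is viable for $f$ if some completion of $f$ is OTSL₂ on $T$.*

To describe viability, we use machines that remember the last tier symbol they have written but are free to write late.

**Definition 4.** Tier transducer
*A tier transducer $M$ on $T$ consists of a string $\iota\in\Delta^*$ and a table $c:(T\cup\{\lambda\})\times(\Sigma\cup\{\ltimes\})\to\Delta^*$. Its behaviour is given by*

$$\texttt{out}(\lambda)=\iota,\qquad \texttt{st}(w)=\texttt{suff}^1_T(\texttt{out}(w)),$$

$$\texttt{out}(wx)=\texttt{out}(w)\,c(\texttt{st}(w),x),\qquad M(w)=\texttt{out}(w)\,c(\texttt{st}(w),\ltimes).$$

*Row $t$ is branching if, for each $d\in\Delta$, either $c(t,\ltimes)$ does not begin with $d$, or some $c(t,x)$ with $x\in\Sigma$ is nonempty and does not begin with $d$.*

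The next lemma is a version of the known correspondence between OTSL functions and onward transducers (Chandlee et al., 2015; Hao and Bowers, 2019).

**Lemma 2.** Branching tables
*A function is OTSL₂ on $T$ if and only if it is computed by a tier transducer on $T$ whose rows are all branching.*

*Proof.* Given $f$, put $\iota=f^p(\lambda)$ and $c(t,x)=\texttt{cont}_f(x,w)$ for any $w$ with $\texttt{suff}^1_T(f^p(w))=t$. If there is no such $w$, fill row $t$ with $\lambda$. By induction $\texttt{out}=f^p$, so the machine computes $f$. Rows filled with $\lambda$ are branching, and the others are branching by Lemma 1.

Conversely, let $M$ compute $f$ and have branching rows. Every $f(wv)$ begins with $\texttt{out}(w)$. For each $d$, either $f(w)$ or some $f(wx)$ fails to begin with $\texttt{out}(w)d$. Hence $\texttt{out}=f^p$, and $f_w$ depends only on $\texttt{st}(w)$. □

A single extra segment can make every row branch.

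**Lemma 3.** One segment suffices
*Let $z\notin\Sigma$. The following are equivalent:*

1. *$T$ is viable for $f$;*
2. *some tier transducer on $T$ computes $f$;*
3. *$f$ has a completion over $\Sigma\cup\{z\}$ that is OTSL₂ on $T$.*

*Proof.* For (1)⇒(2), apply Lemma 2 to the completion and delete the columns outside $\Sigma\cup\{\ltimes\}$. For (2)⇒(3), let $c(t,z)$ be a single letter with which $c(t,\ltimes)$ does not begin. Every row is now branching, so Lemma 2 applies. The implication (3)⇒(1) is trivial. □

Table 1 shows an OSL₂ function for which $z$ plays this role. On $w\in\{a,b\}^*$ its output is $(pq)^{|w|+1}$ followed by the parity of the number of $a$'s. The machine remembers that the parity is even by running one letter behind. The restriction $f$ to $\{a,b\}^*$ has $f^p(a)=f^p(b)$ but $f(a)\ne f(b)$. By Remark 1, it is not OTSL$_k$ for any $k$.

| | $a$ | $b$ | $\ltimes$ | $z$ |
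|---|---|---|---|---|
| $p$ | $qpq$ | $qp$ | $q0$ | $0$ |
| $q$ | $p$ | $pq$ | $1$ | $0$ |

Table 1: A tier transducer with $T=\Delta=\{p,q,0,1\}$ and $\iota=p$. All other entries are $\lambda$.

### 3.2 How much can be hidden

Write $u\equiv u'$ when $f(uv)=f(u'v)$ for all $v$. This relation is preserved by appending the same string to both sides.

**Definition 5.** Irreversible function
*A function is irreversible if $uv_1v_2\equiv u$ always implies $uv_1\equiv u$.*

This condition is very weak. If $uv\equiv u$ with $v\ne\lambda$, then all the words $uv^j$ have the same output, so every finite-to-one function is irreversible. This covers every process without deletion. It also covers rhythmic syncope, which Hao and Bowers (2019) showed not to be tier-based strictly local. A function that fails the condition is the one whose whole output is the parity of $|w|$.

For a string $B=b_1\cdots b_n$ of distinct letters outside $\Delta$, define the injective respelling

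$$h_B(y_1\cdots y_m)=B\,y_1\,B\,y_2\cdots B\,y_m\,B,\qquad h_B(\lambda)=B.$$

The machine below stores its state as its position within the current copy of $B$.

**Lemma 4.** Hiding a transducer
*If $f$ is irreversible and has at most $|B|$ tails, then $h_B\circ f$ has an OSL₂ completion over $\Sigma\cup\{z\}$.*

*Proof.* Suppose that the canonical transducer has silent paths from $q$ to $q'$ and back, reading $v_1$ and $v_2$ respectively. If $u$ reaches $q$, then $uv_1v_2\equiv u$. Hence $uv_1\equiv u$, and so $q'=q$. The silent transitions are therefore acyclic apart from loops, and we can number the states $q_1,q_2,\dots$ so that $i\le j$ whenever a silent transition leads from $q_i$ to $q_j$.

Let $[i,y,j]$ be $h_B(y)$ without its first $i$ and last $n-j$ letters. This is defined whenever $y\ne\lambda$ or $i\le j$, and

$$[0,y,i]\cdot[i,y',j]=[0,yy',j].$$

Build a tier transducer on the full output alphabet as follows.

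- If $q_i$ is the initial state, let $\iota=[0,f^p(\lambda),i]$.
- If $q_i$ reads $x$, writes $y$ and enters $q_j$, let $c(b_i,x)=[i,y,j]$.
- If $q_i$ writes $y$ at the end of a word, let $c(b_i,\ltimes)=[i,y,n]$.

All other entries are $\lambda$. By induction, if $w$ reaches $q_i$ then $\texttt{out}(w)=[0,f^p(w),i]$, which ends in $b_i$. Thus $M(w)=[0,f(w),n]=h_B(f(w))$. Now apply Lemma 3. □

**Lemma 5.** Irreversibility survives
*Let $h$ be any injective map from strings to strings. If $h\circ f$ has a completion $g$ that is OTSL$_k$ for some $k$, then $f$ is irreversible.*

*Proof.* Let $v=v_1v_2$ and $uv\equiv u$. Then $uv^j\equiv u$ for all $j$, so the strings $g^p(uv^j)$ form a nondecreasing chain of prefixes of $g(u)$. Choose $j$ with $g^p(uv^j)=g^p(uv^{j+1})$. The string $g^p(uv^jv_1)$ lies between these two and so equals them. Remark 1 for $g$, together with the injectivity of $h$, gives $uv^jv_1\equiv uv^j$. Hence $uv_1\equiv uv^jv_1\equiv uv^j\equiv u$. □

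**Theorem 1.** *For a subsequential function $f$, the following are equivalent:*

1. *$f$ is irreversible;*
2. *for some $B$, the function $h_B\circ f$ is an OSL₂ function with one input segment removed;*
3. *for some injective $h$ and some $k$, the function $h\circ f$ is an OTSL$_k$ function with any number of input segments removed.*

*Proof.* Lemma 4 gives (1)⇒(2), Lemma 5 gives (3)⇒(1), and (2)⇒(3) is trivial. □

## 4 Identifying a tier with a segment missing

### 4.1 Overview of the construction

With full support, the data determine when each output letter is written. With a segment missing, the learner must choose the timing, and different inputs compete for the tier symbols at which to pause. We isolate this competition in functions that depend only on their first two input letters.

Let $W$ be a list of nonempty words $u_1,\dots,u_m$ over an alphabet $A$, where each $u_i$ has a colour $\chi_i$. Put $\Sigma=\{x_1,\dots,x_m\}$ and $\Delta=A\cup\{0,1\}$, with $0,1\notin A$. Let $e_{ij}$ be $1$ if $\chi_i=\chi_j$ and $0$ otherwise. Define

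$$f_W(\lambda)=\lambda,\qquad f_W(x_i)=u_i,\qquad f_W(x_ix_jv)=u_i\,e_{ij}\quad(v\in\Sigma^*).$$

A subsequential transducer for $f_W$ can be written down in polynomial time.

**Definition 6.** Cut
*A $T$-cut of $W$ is a choice of factorizations $u_i=o_ir_i$ such that each $t_i=\texttt{suff}^1_T(o_i)$ is nonempty, and $t_i=t_j$ implies both $\chi_i=\chi_j$ and $r_i=r_j$. We say that $u_i$ occupies $t_i$.*

**Lemma 6.** Viable tiers and cuts
*If $T$ is viable for $f_W$, then $W$ has a $T$-cut. The converse holds when $0,1\in T$.*

*Proof.* By Lemma 3, let $M$ be a tier transducer on $T$ computing $f_W$. Then $\iota=\lambda$. Put $o_i=\texttt{out}(x_i)$, $t_i=\texttt{st}(x_i)$ and $r_i=c(t_i,\ltimes)$, so that $u_i=o_ir_i$. If $t_i=\lambda$, then $M(x_ix_i)=o_iu_i$, which does not end in $1$. So $t_i\ne\lambda$. If $t_i=t_j$, then $r_i=r_j$, and there is a string $s$ with $M(x_ix_i)=o_is$ and $M(x_jx_i)=o_js$. The first equation gives $s=r_i1$, and the second then gives $\chi_i=\chi_j$.

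Conversely, given a cut, put $\iota=\lambda$, $c(\lambda,x_i)=o_i$, $c(t_i,\ltimes)=r_i$ and $c(t_i,x_j)=r_ie_{ij}$. Let all other entries be $\lambda$. The cut conditions make this table well defined. After two letters the machine is in state $0$ or $1$ and writes nothing more, so it computes $f_W$. □

### 4.2 Proofs of non-closure and hardness

The existing learners shrink $\Delta$ until they reach the canonical tier. With a segment missing, there need not be a tier that contains all the others.

**Lemma 7.** Failure of free combination
*There is a function with two viable tiers whose union is $\Delta$ and is not viable.*

*Proof.* Let $A=\{a,b,d,s_1,s_2,s_3,s_4\}$. For $i=1,2$, give colour $i$ to the words $s_i$ and $ds_ia$. For $i=3,4$, give colour $i$ to $s_i$ and $ds_ib$.

For $T=\Delta-\{b\}$, cut $ds_2a$ after its first letter and cut every other word at its end. Then $ds_1a$ occupies $a$ and $ds_2a$ occupies $d$. Each remaining word of colour $i$ occupies $s_i$ with empty remainder. Thus $\Delta-\{b\}$ is viable by Lemma 6, and by symmetry so is $\Delta-\{a\}$.

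In a $\Delta$-cut, the word $s_i$ must occupy $s_i$ with empty remainder. A three-letter word could occupy $s_i$ only with a nonempty remainder, so it cannot do so. The four three-letter words have different colours and must therefore occupy four different letters of $\{a,b,d\}$, which is impossible. □

**Lemma 8.** Encoding satisfiability
*From a CNF formula $\varphi$ one can compute in polynomial time a list $W$ with the following properties. If $\varphi$ is satisfiable, then $W$ has a $\Delta$-cut. If $W$ has a $T$-cut for any $T$, then $\varphi$ is satisfiable.*

*Proof.* We may assume that no clause is empty. We may also assume that every variable occurs exactly twice positively and once negatively, by the usual transformation (Tovey, 1984). Namely, give the occurrences of each variable separate copies $y_1,\dots,y_j$, add the clauses $\neg y_i\vee y_{i+1}$ cyclically, and complement each copy whose original occurrence was negative.

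Let $A$ be the set of occurrences, writing $v',v''$ for the positive occurrences of $v$ and $\bar v$ for the negative one. Each variable $v$ supplies the two words $v'\bar v$ and $v''\bar v$, with colour $v$. Each clause supplies one word listing its occurrences, with a colour of its own.

Suppose that an assignment satisfies $\varphi$. For a true variable, cut both words at the end, so that they occupy $\bar v$ with empty remainder. For a false variable, cut both after the first letter, so that they occupy $v'$ and $v''$. Variable words then occupy only false occurrences. Cut each clause word just after a true occurrence. Since distinct clauses share no letters, this is a $\Delta$-cut.

Conversely, take a $T$-cut, and make $v$ true exactly when one of its words occupies $\bar v$. Every word occupies one of its own letters, so if $v$ is false its words occupy $v'$ and $v''$. Thus every false occurrence is occupied by a variable word. Each clause word must then occupy a true occurrence, and $\varphi$ is satisfied. □

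**Theorem 2.** *Given a subsequential transducer for $f$, it is NP-complete to decide whether $f$ has a viable tier. It is also NP-complete to decide whether the particular tier $\Delta$ is viable.*

*Proof.* Hardness follows from Lemmata 6 and 8. For membership, use a tier transducer as the certificate (Lemma 3). Each state that it ever enters is reached by some $w$ with $|w|\le|\Delta|$. The entries of that row are factors of $f(w)$ or of some $f(wx)$, so they have polynomial length. The string $\iota$ is a prefix of $f(\lambda)$, and unreached rows can be filled with $\lambda$. Finally, equivalence of subsequential transducers is decidable in polynomial time by minimization (see Choffrut, 2003). □

## 5 Learning when a segment is rare

### 5.1 Overview of the process

We now work in the PAC setting (Valiant, 1984). A *source* is a distribution $D$ on $\Sigma^*$. The learner receives independent unaligned pairs $(w,f(w))$ with $w\sim D$. With probability at least $1-\delta$, it must return a hypothesis that differs from $f$ on a set of probability at most $\varepsilon$.

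Let $D(x\mid u)$ be the probability that a word beginning with $u$ continues with $x\in\Sigma\cup\{\ltimes\}$. The source is *memoryless* if this is a number $p_x$ independent of $u$. In that case $L=1/p_\ltimes$ is the expected length of a word, counting $\ltimes$, and the expected number of occurrences of $x$ is $p_xL$.

Waiting for the characteristic set of Burness and McMullin (2021) can take exponentially many draws, even when all the $p_x$ are equal. That set contains a shortest input for each state, and such inputs can have length about $|\Delta|$. We instead pool the examples that pass through a common state and build a separate onward PTT for each pool. Growing a machine from pools in this way is borrowed from the learning of probabilistic automata (Ron et al., 1998; Clark and Thollard, 2004).

Fix $k\ge2$, and let $f$ be OTSL$_k$ with at most $n$ tails. The learner is given $n$, a set $\Sigma_0\subseteq\Sigma$ of *common* segments, and numbers $\beta,\gamma>0$ such that for all $u$:

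- **(S1)** $D(x\mid u)\ge\gamma$ for every $x\in\Sigma\cup\{\ltimes\}$;
- **(S2)** $D(x\mid u)\ge\beta$ for every $x\in\Sigma_0\cup\{\ltimes\}$;
- **(S3)** $D(\Sigma_0^*)\ge1-\varepsilon/2$.

The learner never estimates what a rare segment contributes. It uses rare segments only as the witnesses of Lemma 1, so it never waits for two of them in one word. This is what keeps the dependence on $1/\gamma$ linear.

**Definition 7.** Profile
*The profile $\pi(u)$ is the table with entries $\pi(u)[v,x]=\texttt{cont}_f(x,uv)$, for $v\in\Sigma_0^{\le k-2}$ and $x\in\Sigma_0\cup\{\ltimes\}$.*

Contributions here are those of $f$ over the whole of $\Sigma$. There are at most $n$ profiles.

The procedure `estimate` reads a profile from the top of the onward PTT of a list of pairs. For $v\in\Sigma_0^{\le k-1}$, let $e(v)$ be the `lcp` of the outputs whose inputs begin with $v$. The procedure returns $e(\lambda)$ together with a table. Entry $[v,x]$ of the table is $e(v)^{-1}e(vx)$, and entry $[v,\ltimes]$ is $e(v)^{-1}y$ for a listed pair $(v,y)$. If a required pair is absent, the learner halts and fails.

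Algorithm 1 uses the following quantities:

$$R=n|\Sigma|+1,\qquad V=|\Sigma_0^{\le k-1}|,$$

$$N=\left\lceil\frac{\ln(RV(|\Delta|+2)/\delta)}{\beta^{k-1}\gamma}\right\rceil,\qquad m=\left\lceil\frac{16RN}{\varepsilon}\right\rceil.$$

```
Data:   Random examples of f
Result: A partial transducer F whose states are profiles,
        with word-final output π[λ,⋉] at state π

(ι, π0) ← estimate(N fresh examples)
F ← the single state π0, with initial output ι
repeat at most R times
    empty all pools
    for each of m fresh examples (w, y) do
        run F on w for as long as possible
        if F reads u, writes o and stops in π,
           where w = uxv and x ∈ Σ0, then
            add (v, (o · π[λ,x])⁻¹ y) to pool(π, x)
    if no pool has N or more pairs then return F
    (π, x) ← the first pool, in a fixed order, with N or more pairs
    (α, π′) ← estimate(the first N pairs of pool(π, x))
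    add the state π′ to F if it is new
    add the transition (π, x, π[λ,x], π′) to F
```

**Algorithm 1:** Learning from pooled prefix trees

### 5.2 Proofs of correctness and efficiency

We first show that profiles can serve as states without knowledge of the tier.

**Lemma 9.** Profiles determine their successors
*If $\pi(u)=\pi(u')$ and $x\in\Sigma_0$, then $\pi(ux)=\pi(u'x)$.*

*Proof.* It is enough to show that $\texttt{cont}_f(y,uv)=\texttt{cont}_f(y,u'v)$ for all $v\in\Sigma_0^*$ and $y\in\Sigma_0\cup\{\ltimes\}$. Let $v$ be a shortest counterexample. Then $|v|\ge k-1$, and by minimality each letter of $v$ makes the same contribution in $uv$ as in $u'v$.

Fix a tier for $f$. Suppose that $v=v_1av_2$, where the contribution of the letter $a$ contains no tier symbol. Then $f_{uv_1a}=f_{uv_1}$ and $f_{u'v_1a}=f_{u'v_1}$, so $v_1v_2$ is a shorter counterexample. Hence every letter of $v$ contributes a tier symbol. But then $f^p(uv)$ and $f^p(u'v)$ share their last $k-1$ tier symbols, so $f_{uv}=f_{u'v}$, a contradiction. □

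**Lemma 10.** Pooled support
*Let $U$ be a nonempty set of strings with a common profile $\pi$, none a prefix of another, and let $\alpha\in\Delta^*$. Draw $N$ independent words $uw$ from $D$ conditioned on having a prefix $u\in U$. Given the pairs $(w,\alpha f_u(w))$, `estimate` returns $(\alpha,\pi)$ except with probability at most $V(|\Delta|+1)\exp(-N\beta^{k-1}\gamma)$.*

*Proof.* For $v\in\Sigma_0^{\le k-1}$, put $E(v)=\alpha\cdot(f^p(u)^{-1}f^p(uv))$. The second factor is a product of entries of $\pi$, so $E(v)$ is the same for all $u\in U$. Every pair whose input begins with $v$ has an output beginning with $E(v)$.

Fix $v$ and $d\in\Delta$. Given $u$, a drawn word continues with $v$ with probability at least $\beta^{k-1}$. With conditional probability at least $\gamma$, it then takes the continuation that Lemma 1 supplies for $uv$ and $d$. The output of such a pair does not begin with $E(v)d$. If such a pair is drawn for every $d$, then $e(v)=E(v)$.

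Also, for $|v|\le k-2$, a pair has input exactly $v$ with probability at least $\beta^{k-1}$. We have now listed at most $V(|\Delta|+1)$ kinds of pair, each of probability at least $\beta^{k-1}\gamma$. The answer is correct if every kind occurs, and a union bound finishes the proof. □

**Lemma 11.** Convergence
*Algorithm 1 uses $O(R^2N/\varepsilon)$ examples. With probability at least $1-\delta$, it returns a machine $F$ such that:*

1. *whenever $F$ reads all of $w$, it has written $f^p(w)$ and is in state $\pi(w)$, so that its full output is $f(w)$;*
2. *$F$ reads all of a random word with probability at least $1-\varepsilon$.*

*Proof.* At most $N+Rm$ examples are drawn. The first call to `estimate` is an instance of Lemma 10 with $U=\{\lambda\}$ and $\alpha=f^p(\lambda)$. If it succeeds, (1) holds initially.

Suppose that (1) holds at the start of a round, and that $(\pi,x)$ has no transition. A word enters pool $(\pi,x)$ exactly when it has a prefix in

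$$U=\{ux : F\text{ reads all of }u\text{ and reaches }\pi\}.$$

No member of $U$ is a prefix of another, and by Lemma 9 they all have the same profile. The choice of pool and of its first $N$ pairs depends only on which examples enter which pools. Conditioned on that information, Lemma 10 applies with $\alpha=\lambda$. If the call succeeds, Lemma 9 and induction on $|w|$ show that the new transition preserves (1).

While all calls succeed, $F$ has at most $n$ states and at most $R-1$ transitions. So there are at most $R$ calls, and the algorithm returns within $R$ rounds.

Suppose that in some round a random word enters a pool with probability above $\varepsilon/2$. The expected number of pooled examples is then at least $8RN$. By the Chernoff bound, at least $4RN$ are pooled except with probability at most $e^{-N}$. Since there are fewer than $R$ pools, the algorithm then continues.

The total probability of a failed call or a premature return is thus at most

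$$RV(|\Delta|+1)\exp(-N\beta^{k-1}\gamma)+Re^{-N}\le\delta.$$

A word that the returned machine cannot read either enters a pool or lies outside $\Sigma_0^*$. Together with (S3), this gives (2). □

For $k=2$ we can return a hypothesis from the class itself. We do so by applying the elimination strategy of Burness and McMullin (2019) to $F$.

**Lemma 12.** Recovering a tier
*Let $k=2$ and let $F$ satisfy Lemma 11(1). In polynomial time we can compute a set $H$ containing the canonical tier of $f$, and a function that is OTSL₂ on $H$ and agrees with $f$ on every word that $F$ reads completely.*

*Proof.* For $H\subseteq\Delta$, consider the pairs $(\texttt{suff}^1_H(f^p(w)),\pi(w))$ for the words $w$ that $F$ reads completely. They can be found by a graph search through at most $(|\Delta|+1)n$ candidates. Start with $H=\Delta$. While some $t\in H$ is paired with two profiles, delete $t$ and recompute the pairs.

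Let $T$ be the canonical tier. If $T\subseteq H$ and $\texttt{suff}^1_H(y)=t\in T\cup\{\lambda\}$, then $\texttt{suff}^1_T(y)=t$. Such a $t$ is therefore paired with at most one profile. Hence no member of $T$ is ever deleted, and at the end every $t\in H\cup\{\lambda\}$ has at most one profile.

Form a tier transducer on $H$ with the initial output of $F$. In the columns $\Sigma_0\cup\{\ltimes\}$, fill row $t$ with its profile, or with $\lambda$ if it has none. Fill any other columns as for $z$ in Lemma 3. If there are such columns, they make every row branching. If there are none, every row is branching by Lemma 1 or because it is filled with $\lambda$. By Lemma 2 the resulting function is OTSL₂ on $H$, and by induction the machine follows $F$ on every word that $F$ reads. □

**Theorem 3.** *Fix $k\ge2$. Under a known memoryless source with $\gamma=\min_x p_x>0$, the OTSL$_k$ functions with at most $n$ tails and unknown tier are PAC-learnable from*

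$$O\!\left(\frac1\gamma\cdot\frac{n^2|\Sigma|^{k+1}L^{k-1}}{\varepsilon^k}\,\log\frac{n|\Sigma||\Delta|}{\delta}\right)$$

*examples. Under an arbitrary source satisfying (S1), $O(\gamma^{-k}n^2|\Sigma|^2\varepsilon^{-1}\log(n|\Sigma||\Delta|/\delta))$ examples suffice. The running time is polynomial in the sizes of the sample and the alphabets. For $k=2$, one may take $n=|\Delta|+1$, and the hypothesis is an OTSL₂ function together with a tier for it.*

*Proof.* For a memoryless source, put $\beta=\varepsilon/(2|\Sigma|L)$ and $\Sigma_0=\{x\in\Sigma:p_x\ge\beta\}$. Condition (S2) holds because $p_\ltimes=1/L\ge\beta$. The expected number of letters outside $\Sigma_0$ in a word is at most $|\Sigma|\beta L=\varepsilon/2$, which gives (S3). For an arbitrary source, put $\Sigma_0=\Sigma$ and $\beta=\gamma$. Now apply Lemmata 11 and 12. □

### 5.3 A matching lower bound

Let $\ell\ge1$ bound the lengths of $f^p(\lambda)$ and of all contributions. By Lemma 2 there are $2^{O(|\Sigma||\Delta|\ell\log|\Delta|)}$ OTSL₂ functions with this bound. An exhaustive search for a consistent one therefore learns from

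$$O\big((|\Sigma||\Delta|\ell\log|\Delta|+\log(1/\delta))/\varepsilon\big)$$

examples, whatever the source (Blumer et al., 1987). Any need for the factor $1/\gamma$ must be computational. Gaps of this kind, in which rare examples give away an otherwise hard target, were first constructed for purpose-built classes by Decatur et al. (1999) and Servedio (2000).

We use the main assumption of Daniely and Vardi (2021), which concerns the generator of Goldreich (2000). We also follow their method of turning a learner into a distinguisher.

**Assumption 1.** Local pseudorandom generators
*For every $s>1$ there are a constant $r$ and a predicate $P:\{0,1\}^r\to\{0,1\}$ with the following property. Draw $\nu^s$ independent uniform $r$-tuples of distinct elements of $\{1,\dots,\nu\}$. No probabilistic polynomial-time algorithm distinguishes with advantage above $1/3$ between these two ways of labelling the tuples:*

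- *each $(i_1,\dots,i_r)$ receives $P(\xi_{i_1},\dots,\xi_{i_r})$, for a single uniform $\xi\in\{0,1\}^\nu$;*
- *each tuple receives an independent uniform bit.*

Let $Z$ be the sum of the two alphabet sizes, $\ell$ and $L$. Call a learner *efficient* if it runs in time polynomial in $Z$ and the size of its sample, and returns a hypothesis of any form that can be evaluated in polynomial time. When $\gamma>0$, we also allow these times to be polynomial in $1/\gamma$. The learner is told the source, and the tier is known because the targets are OSL₂.

**Theorem 4.** *Under Assumption 1, the following hold for $\varepsilon=\delta=1/20$ and all constants $\kappa>0$ and $0<\eta\le1$.*

1. *No efficient learner learns the OSL₂ functions under memoryless sources with $\gamma>0$ from at most $Z^\kappa\gamma^{-(1-\eta)}$ examples.*
2. *If one segment has probability $0$ and all other continuations are equally likely, no efficient learner learns them from at most $Z^\kappa$ examples.*

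*Proof.* Suppose that a learner as in (1) exists. Choose an integer $s$ with $s\eta\ge\kappa+2$, and take $r$ and $P$ from the assumption. Let $\mu=\lfloor\nu/r\rfloor$ and $\Sigma=\{1,\dots,\mu\}$. All asymptotics are for $\nu\to\infty$.

*The target.* For $\xi\in\{0,1\}^\nu$, let $f_\xi(w)=0$ when $|w|<r$, and otherwise let

$$f_\xi(w)=P(\xi_{w_1},\xi_{\mu+w_2},\dots,\xi_{(r-1)\mu+w_r}).$$

The tail of $w$ is determined by the at most $r$ bits that $w$ has selected, so there are fewer than $2^{r+1}$ tails. The function is also irreversible. Indeed, if $uv\equiv u$ with $v\ne\lambda$, then $u\equiv uv^r$, so $f_\xi$ is constant on $u\Sigma^*$.

Fix $B$ of length $2^{r+1}$, independently of $\xi$. Lemma 4 gives an OSL₂ function $g_\xi$ over $\Sigma\cup\{z\}$ with

$$g_\xi(w)=B\,f_\xi(w)\,B\qquad(w\in\Sigma^*).$$

Its output alphabet and its table entries have size bounded in terms of $r$ alone.

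*The source.* Give $z$ probability $\gamma=\mu^{-s}$, and give every other continuation probability $(1-\gamma)/(\mu+1)$. For large $\nu$ we have $Z\le3\mu$, so the learner uses at most $m=\lceil3^\kappa\mu^{s-2}\rceil$ examples.

*The distinguisher.* Call a tuple *usable* if it has the form $(a_1,\mu+a_2,\dots,(r-1)\mu+a_r)$ with all $a_j\in\Sigma$. Each tuple is usable with probability at least $(2r)^{-r}$. Given that it is usable, $a_1\cdots a_r$ is uniform on $\Sigma^r$.

Draw $m+1$ words from the source, and reject at once in any of the following cases.

- Some word contains $z$. This has probability at most $(m+1)\gamma L=O(1/\mu)$.
- Some word is longer than $\mu^2$. This has probability at most $(m+1)(1-1/L)^{\mu^2}=o(1)$.
- The last word is shorter than $r$. This has probability at most $r/L=o(1)$.
- Fewer than $m+1$ of the $\nu^s$ tuples are usable. This has probability $o(1)$ by the Chernoff bound.

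Otherwise, pair each word shorter than $r$ with $B0B$. If the $i$th word has length at least $r$, overwrite its first $r$ letters with the string $a_1\cdots a_r$ from the $i$th usable tuple. Pair the result with $ByB$, where $y$ is the label of that tuple. Run the learner on the first $m$ pairs, enforcing its time bounds. Accept exactly when its hypothesis is correct on the last pair. All of this takes time polynomial in $\nu$.

*The analysis.* Given the lengths of the words and the absence of $z$, their letters are independent and uniform. Overwriting therefore leaves their distribution unchanged. If the labels come from $\xi$, the pairs are distributed as examples of $g_\xi$ conditioned on an event of probability $1-o(1)$. We then accept with probability at least $1-\varepsilon-\delta-o(1)=0.9-o(1)$. If the labels are uniform, the last label is independent of the last word and the hypothesis, so we accept with probability at most $1/2$. The advantage exceeds $1/3$ for large $\nu$, contradicting Assumption 1.

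For (2), repeat the argument with $\eta=1$ and $p_z=0$. □

## 6 Discussion and conclusion

The requirement that a supported state attest every segment reflects a real property of the OTSL functions. Their definition ties memory to the output written as early as possible, and how early that is can depend on one segment. When all continuations are reasonably likely, Theorem 3 learns the class from random examples in polynomial time. Under Assumption 1 this cannot be done for the subsequential functions, as the functions $f_\xi$ show (compare Daniely and Vardi, 2021, on automata). The gain in efficiency that Burness and McMullin (2021) attribute to the smaller class is thus, in this setting, larger than any polynomial factor. It disappears when one segment does.

Theorems 1, 2 and 3 are unconditional, while Theorem 4 rests on Assumption 1. Both hardness results use alphabets that grow with the instance, and the hard functions are not meant to resemble attested processes. They also depend on writing at the end of the word. If $\texttt{cont}_f(\ltimes,w)=\lambda$ for every $w$, then each row in Lemma 2 remains branching when input segments are deleted, so every restriction is OTSL₂ on the same tier. Constraints on word-final output are therefore a natural place to look for subclasses that tolerate gaps in the inventory.

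Two questions remain open. For sources with memory and $k=2$, our upper bound is quadratic in $1/\gamma$ while our lower bound is essentially linear, and we do not know which exponent is correct. Real lexicons also have phonotactic gaps, so that (S1) fails even when every segment is frequent. Theorem 4 shows that this condition cannot simply be dropped, and it would be useful to know which weaker conditions on the source can replace it.

## References

Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. 1987. Occam's razor. *Information Processing Letters*, 24:377–380.

Phillip Burness and Kevin McMullin. 2019. Efficient learning of Output Tier-Based Strictly 2-Local functions. In *Proceedings of the 16th Meeting on the Mathematics of Language*, pages 78–90.

Phillip Burness and Kevin McMullin. 2021. More efficiently identifying the tiers of strictly 2-local tier-based functions. In *Proceedings of the 17th Meeting on the Mathematics of Language*, pages 38–49.

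Jane Chandlee, Rémi Eyraud, and Jeffrey Heinz. 2015. Output Strictly Local functions. In *Proceedings of the 14th Meeting on the Mathematics of Language*, pages 112–125.

Christian Choffrut. 2003. Minimizing subsequential transducers: A survey. *Theoretical Computer Science*, 292:131–143.

Alexander Clark and Franck Thollard. 2004. PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research*, 5:473–497.

Amit Daniely and Gal Vardi. 2021. From local pseudorandom generators to hardness of learning. In *Proceedings of the 34th Conference on Learning Theory*. arXiv:2101.08303.

Scott E. Decatur, Oded Goldreich, and Dana Ron. 1999. Computational sample complexity. *SIAM Journal on Computing*, 29:854–879.

Oded Goldreich. 2000. Candidate one-way functions based on expander graphs. *Electronic Colloquium on Computational Complexity*, TR00-090.

Yiding Hao and Samuel Andersson. 2019. Unbounded stress in subregular phonology. In *Proceedings of the 16th SIGMORPHON Workshop*, pages 135–143.

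Yiding Hao and Dustin Bowers. 2019. Action-sensitive phonological dependencies. In *Proceedings of the 16th SIGMORPHON Workshop*, pages 218–228. arXiv:1906.06464.

Jeffrey Heinz, Chetan Rawal, and Herbert G. Tanner. 2011. Tier-based strictly local constraints for phonology. In *Proceedings of the 49th Annual Meeting of the Association for Computational Linguistics*, pages 58–64.

José Oncina, Pedro García, and Enrique Vidal. 1993. Learning subsequential transducers for pattern recognition interpretation tasks. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15:448–458.

Dana Ron, Yoram Singer, and Naftali Tishby. 1998. On the learnability and usage of acyclic probabilistic finite automata. *Journal of Computer and System Sciences*, 56:133–152.

Rocco A. Servedio. 2000. Computational sample complexity and attribute-efficient learning. *Journal of Computer and System Sciences*, 60:161–178.

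Craig A. Tovey. 1984. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8:85–89.

Leslie G. Valiant. 1984. A theory of the learnable. *Communications of the ACM*, 27:1134–1142.
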